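# Minimax Dynamic Regret of Non-stochastic Control with Exp-Concave Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses admit logarithmic regret in online convex optimization. Agarwal, Hazan and Singh asked in 2019 whether polylogarithmic regret remains possible when the learner controls a linear system. We show that it does not, and we determine the rate. For Lipschitz exp-concave costs that are also $\alpha$-strongly convex, with $\alpha\in[0,1]$, the minimax regret against policy sequences of path length $P_T\le T$ is

$$\widetilde\Theta\Big(\min\{\alpha^{-1/2},\,T^{1/3}\}+T^{1/3}P_T^{2/3}\Big).$$

The lower bound holds for quadratic costs, and the $T^{1/3}$ barrier for exp-concave costs persists under i.i.d. full-rank noise. The upper bound improves the known $\alpha^{-1}$ dependence to $\alpha^{-1/2}$. It also extends the $T^{1/3}P_T^{2/3}$ rate, previously available for one fixed and known quadratic cost, to adversarial and possibly nonsmooth costs. Our upper bounds use the linearization of Abdullah et al., and one uses their credit gradients. Our algorithms run in polynomial time for static regret at every $\alpha$, and for dynamic regret at constant $\alpha>0$. The algorithm covering all regimes at once is not efficient.

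## 1 Introduction

In non-stochastic control (NSC), a learner observes the state $x_t$ of a linear system, applies an input $u_t$, and pays a convex cost $c_t(x_t,u_t)$. An adversary chooses the costs and the disturbances [2]. Static regret compares the learner with the best fixed policy. Universal dynamic regret compares it with every sequence of policies, and is bounded in terms of the path length $P_T$ of that sequence.

In online convex optimization (OCO), where there is no state, the benefit of curvature is well understood. Exp-concave losses allow static regret $\mathcal O(\log T)$ [9] and dynamic regret $\widetilde{\mathcal O}(1+T^{1/3}P_T^{2/3})$ [8]. On bounded domains, this class includes all Lipschitz strongly convex losses and all squared errors, however ill-conditioned. Ill-conditioned costs arise in control whenever some outputs matter much more than others.

With a state, the picture is incomplete. Each cost depends on a window of past decisions, and the standard analysis pays for every movement of the learner. Algorithms that exploit curvature can move quickly in directions where the losses are nearly flat. It has been unclear how much of the resulting regret is unavoidable.

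**Prior Work.** Appendix A gives a fuller comparison. Agarwal, Hazan and Singh [3] obtained polylogarithmic regret for strongly convex costs under stochastic noise. They left open whether this extends to exp-concave costs. For adversarial noise, Foster and Simchowitz [4] treated a fixed known quadratic cost, and Simchowitz [5] obtained $\widetilde{\mathcal O}(\alpha^{-1})$ for general strongly convex costs. The latter also showed that, for exp-concave losses, analyses based on Euclidean movement achieve $\widetilde{\mathcal O}(T^{1/3})$ and no better.

For dynamic regret, Zhao et al. [6] proved $\widetilde{\mathcal O}(\sqrt{T(1+P_T)})$ for convex costs. Baby and Wang [7] proved $\widetilde{\mathcal O}(1+T^{1/3}P_T^{2/3})$, again for a fixed known quadratic. We know of no such rate for general strongly convex costs.

**Contributions.** Our upper bounds use an idea of Abdullah, Iosifidis, Elayoubi and Chahed [1], developed for optimistic learning with long-term constraints. They linearize each loss at the window actually played, and treat each block of its gradient as delayed feedback on one decision. We study how curvature behaves under this operation, with the following results.

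- We give an aggregation rule for losses with memory, in which exp-concavity and strong convexity jointly pay for the delay (Theorem 1).
- We derive the dynamic regret bound in the abstract, without knowledge of $P_T$, and transfer it to control of time-varying systems (Theorem 2 and Corollary 1). Theorems 3 and 4 give the polynomial-time cases.
- We prove a matching lower bound for all controllers, which answers the question of [3] negatively (Theorem 5).

Complete proofs are in the appendices.

## 2 Background & Preliminaries

**Notation.** Unmarked norms are Euclidean for vectors and spectral for matrices. We write $a_{t-m}^t=(a_{t-m},\dots,a_t)$ and $\bar m=m+1$. Actions, features and disturbances with nonpositive indices are zero. We set $1/0=\infty$.

**Metrics & Benchmarks.** We first study OCO with memory. Let $\mathcal A\subset\mathbb R^{d_u}$ be the centered ball of radius $1/2$. In round $t$, the learner plays $a_t\in\mathcal A$ and then observes $f_t:\mathcal A^{m+1}\to\mathbb R$. The total loss of a sequence $b\in\mathcal A^T$ is

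$$J(b)=\sum_{t=1}^Tf_t(b_{t-m}^t).$$

For parametric benchmarks, a matrix $\Phi_t\in\mathbb R^{d_u\times d}$ satisfying $\|\Phi_t\theta\|\le\frac12\|\theta\|_\infty$ for all $\theta$ is revealed before round $t$. Given $\theta_1,\dots,\theta_T\in[-1,1]^d$, define

$$\mathcal R_T=J(a)-J\big((\Phi_t\theta_t)_t\big),\qquad P_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_1,\qquad \ell=\ln(12dT).$$

**Assumption 1.** Each $f_t$ is jointly convex. At every point it has a subgradient $(g_0,\dots,g_m)$, available to the learner, with $\sum_j\|g_j\|\le1$. Block $g_j$ corresponds to the action played $j$ rounds earlier.

**Assumption 2.** Each $e^{-\beta f_t}$ is concave, for a known $\beta\in(0,1]$.

**Assumption 3.** Each map $a_{t-m}^t\mapsto f_t(a_{t-m}^t)-\frac\alpha2\|a_t\|^2$ is convex, for a known $\alpha\in[0,1]$.

**Remark 1.** Assumption 3 is vacuous when $\alpha=0$. We do not assume smoothness.

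**Credit Gradients.** Let $(g_{t,0},\dots,g_{t,m})$ be the subgradient of $f_t$ at the played window. Following [1], the credit gradient of action $a_s$ is

$$h_s=\sum_{0\le j\le m,\ s+j\le T}g_{s+j,j}.$$

It is known by the end of round $s+m$. For $b\in\mathcal A^T$, define

$$r_t(b)=\sum_{j=0}^m\langle g_{t,j},a_{t-j}-b_{t-j}\rangle,\qquad \rho_t(b)=r_t(b)-\frac\beta8r_t(b)^2-\frac\alpha4\|a_t-b_t\|^2.$$

Since $|r_t(b)|\le1$, regret never exceeds $T$. The next lemma adds curvature to [1, Lemma 2].

**Lemma 1 (Curved linearization).** For every $b\in\mathcal A^T$,

$$J(a)-J(b)\le\sum_{s=1}^T\Big(\langle h_s,a_s-b_s\rangle-\frac\alpha2\|a_s-b_s\|^2\Big),\tag{1}$$

$$J(a)-J(b)\le\sum_{t=1}^T\rho_t(b).\tag{2}$$

The quadratic term in (1) separates across decisions, whereas $r_t(b)^2$ in (2) couples them. Our lower bound exploits this coupling.

**Roadmap.** Section 3 aggregates finitely many experts, and Section 4 treats parametric comparators. Section 5 transfers the bounds to control and shows that they are optimal.

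## 3 Aggregation with Memory

Each expert $i$ in a finite set announces $b_t^i\in\mathcal A$ before round $t$. The experts have *spread* $\delta$ if $\|b^i_t-b^{i'}_t\|\le\delta$ for all $i,i',t$. Given a complexity parameter $H>0$, set

$$\eta=\min\left\{\frac{\beta}{64\bar m^2},\ \max\left\{\frac{\sqrt{\alpha\beta}}{16\bar m^2},\ \Big(\frac{\beta H}{64\bar m^4\delta^2T}\Big)^{1/3}\right\}\right\},\qquad \mu=\frac{64\bar m^4\eta^2}{\beta}.\tag{3}$$

> **Algorithm 1: Aggregation with delayed credit**
>
> Input: a positive prior $p_1=\pi$ and parameters $H,\delta$. For $t=1,\dots,T$:
>
> 1. Play $a_t=\sum_ip_t(i)b_t^i$.
> 2. Obtain the subgradient of $f_t$ at $a_{t-m}^t$.
> 3. Set $z_t(i)=r_t(b^i)-\frac\beta8r_t(b^i)^2-\mu\|a_t-b_t^i\|^2$.
> 4. Update $p_{t+1}(i)\propto p_t(i)e^{\eta z_t(i)}$.

**Theorem 1 (Aggregation).** Suppose the experts have spread $\delta$. For every distribution $\nu$ over experts with $\sum_i\nu_i\ln(1/\pi_i)\le H$, Algorithm 1 satisfies

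$$\sum_i\nu_i\sum_{t=1}^T\rho_t(b^i)\le\Psi(H,\delta):=128\,\bar m^2\left[\frac H\beta+\min\left\{\frac{H}{\sqrt{\alpha\beta}},\Big(\frac{H^2\delta^2T}{\beta}\Big)^{1/3}\right\}\right].$$

In particular, a uniform prior over $N\ge2$ experts gives regret at most $\Psi(\ln N,1)$.

*Proof outline.* The deviation $a_s-b_s^i$ has mean zero under $p_s$. Its credit arrives after the weights have moved. The resulting bias is a covariance between scores and actions. Exp-concavity supplies a negative multiple of the second moment of the scores, and the $\mu$-term supplies one for the actions. Their geometric mean cancels the bias.

**Discussion.** This cancellation permits a learning rate of order $\sqrt{\alpha\beta}$, whereas strong convexity alone permits order $\alpha$. When $\alpha$ is too small, the algorithm adds artificial curvature $\mu$ at a price of $\mu\delta^2T$. The price is low for nearby experts, which the next section exploits.

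## 4 Handling Parametric Comparators

### 4.1 Arbitrary Curvature and Unknown Path Length

We arrange copies of Algorithm 1 in a tree. A node at resolution $\delta$ aggregates refinements of one approximate comparator path. It has $H\approx \ell P_T/\delta$ and spread $\mathcal O(\delta)$, so its cost $(H^2\delta^2T)^{1/3}$ does not depend on $\delta$. At the last level, unbiased rounding makes the approximation error quadratic in $\delta$. Appendix C.1 specifies the tree.

**Theorem 2 (Dynamic regret).** Under Assumptions 1–3, there is a deterministic algorithm that satisfies, simultaneously for all comparator sequences,

$$\mathcal R_T\le C\,\frac{\bar m^2\ell^2}{\beta}\left(\min\Big\{\frac d{\sqrt\alpha},(d^2T)^{1/3}\Big\}+T^{1/3}P_T^{2/3}\right),$$

where $C$ is an absolute constant.

### 4.2 Polynomial-Time Algorithms

For a fixed comparator, a Newton step suffices. Choose $\lambda\ge1$, start at $\hat\theta_1=0$, and play $a_t=\Phi_t\hat\theta_t$. Define

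$$\nabla_t=\sum_{j=0}^m\Phi_{t-j}^\top g_{t,j},\qquad \Lambda_t=\lambda I+\sum_{s\le t}\Big(\frac\beta8\nabla_s\nabla_s^\top+\frac\alpha2\Phi_s^\top\Phi_s\Big).\tag{4}$$

Let $\hat\theta_{t+1}$ be the projection of $\hat\theta_t-\Lambda_t^{-1}\nabla_t$ onto $[-1,1]^d$ in the norm $\|\cdot\|_{\Lambda_t}$.

**Theorem 3 (Static regret).** For one of the choices $\lambda=1$ and $\lambda=1+(T/(\beta d))^{1/3}$, determined by $\alpha,\beta,d,T$, every constant comparator satisfies

$$\mathcal R_T\le C\,\bar m^2\ell\left(\frac d\beta+\min\Big\{\frac d{\sqrt{\alpha\beta}},\Big(\frac{d^2T}\beta\Big)^{1/3}\Big\}\right).$$

When $\alpha>0$, inequality (1) turns the problem into least-squares regression with delayed labels $a_s-h_s/\alpha$.

**Theorem 4 (Strongly convex dynamic regret).** Under Assumptions 1 and 3 with $\alpha>0$, a polynomial-time algorithm satisfies, for all comparator sequences,

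$$\mathcal R_T\le\operatorname{poly}(d,d_u,\bar m,1/\alpha,\log T)\,\big(1+T^{1/3}P_T^{2/3}\big).$$

**Discussion.** The preconditioner (4) combines the gradient outer products of Online Newton Step [9] with feature outer products, as in Semi-ONS [5]. Using both produces $(\alpha\beta)^{-1/2}$. For a Lipschitz cost known only to be strongly convex, $\beta$ is of order $\alpha$, and Theorem 3 recovers the $\alpha^{-1}$ dependence of [5]. For bounded squared errors, $\beta$ is a constant regardless of $\alpha$.

## 5 Control as Learning with Memory

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,\qquad\|w_t\|\le W,$$

with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The learner knows $x_t$ and a stabilizing gain $K_t$ before acting, and observes $c_t,A_t,B_t$ afterwards. We assume $\|B_t\|,\|K_t\|\le\kappa$. Every product of $j$ consecutive matrices $A_t-B_tK_t$ has norm at most $\kappa\gamma^j$, where $\kappa\ge1$ and $\gamma\in(0,1)$.

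The comparators are sequences of disturbance-action policies [2, 6, 7]:

$$u_t=-K_tx_t+\sum_{i=1}^LM_t^{[i]}w_{t-i},\qquad\|M_t^{[i]}\|\le R/i^2,\qquad L=\mathcal O(\log T).$$

For suitable $R$, this includes the usual classes with geometric decay. Each comparator is evaluated on its own trajectory, under the realized dynamics, disturbances and costs. In this section, $P_T=\sum_t\|M_t-M_{t-1}\|_F$.

Put $D=2RW\sqrt{d_xd_u}$, and let $\mathcal Z$ be the centered ball of state–input pairs with radius $D+(1+\kappa)\kappa(W+\kappa D)/(1-\gamma)$. On $\mathcal Z$, the costs are $G$-Lipschitz, $\beta$-exp-concave and $\alpha$-strongly convex, with $\alpha\in[0,1]$. Below, $\widetilde{\mathcal O}$ hides powers of $\log T$ and dependence on $\kappa,\gamma,W,R,G,\beta,d_x,d_u$. It hides no dependence on $\alpha$ or $P_T$.

**Corollary 1 (Transfer to control).** A deterministic controller that does not know $P_T$ has dynamic regret

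$$\widetilde{\mathcal O}\big(\min\{\alpha^{-1/2},T^{1/3}\}+T^{1/3}P_T^{2/3}\big).$$

This rate is attained in polynomial time when $P_T=0$, and also when $\alpha$ is a positive constant. For time-invariant $A,B,K$, the static bound also holds against all linear policies $u=-K'x$ with $\|K'\|\le\kappa$ and $\|(A-BK')^j\|\le\kappa\gamma^j$, provided $R\ge2\kappa^2\max_i i^2\gamma^{i-1}$.

**Theorem 5 (Lower bounds).** There is an absolute constant $c>0$ such that the following statements hold for all $T\ge4$ and all controllers, possibly randomized. In both, the system is known, stable and time-invariant, the costs are oblivious, and all parameters hidden above are absolute constants.

1. Let $\alpha\in[0,1]$ and $P\in[0,T]$. On a system with three states and one input, there are costs $x^\top Q_tx+\frac\alpha2u^2$, with $\frac\alpha2I\preceq Q_t\preceq4I$, and a comparator with $P_T\le P$, for which the expected regret is at least
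$$c\big(\min\{\alpha^{-1/2},T^{1/3}\}+T^{1/3}P^{2/3}\big).$$
2. On a system with five states and bounded i.i.d. disturbances of mean zero and identity covariance, there are exp-concave costs for which the expected regret against a fixed linear policy is at least $cT^{1/3}$.

*Proof outline.* Over a block of $\tau$ rounds, we arrange the partial gradients so that all credit falls on one input, chosen before the block begins. Information revealed during the block is then useless. A constant comparator has gradients of size $1/\tau$ and faces curvature only $1/\tau^2$ per round. This forces regret $\Omega(\tau)$ for $\tau$ up to order $\min\{\alpha^{-1/2},T^{1/3}\}$.

**Discussion.** Corollary 1 and Theorem 5 determine the minimax rate up to logarithmic factors. Relative to OCO, the state costs an additive $\min\{\alpha^{-1/2},T^{1/3}\}$ and leaves the path-length term unchanged. For bounded, time-varying quadratic costs, static regret grows as the square root of the condition number until it saturates at $T^{1/3}$.

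The lower bound also marks a limit of the correspondence between memory and delay. Exp-concave OCO with constant delay has logarithmic regret, by interleaving [17]. With constant memory, its regret can be polynomial.

## 6 Conclusions and Limitations

We determined the minimax dynamic regret of NSC for exp-concave costs at every level of strong convexity. The algorithms use the linearization of [1], and credit gradients provide the one in Theorem 4.

Several limitations remain. The tree in Theorem 2 has exponential size, and we do not know a polynomial-time algorithm with the same guarantee for small $\alpha$ and moving comparators. We have not optimized logarithms, dimensions or system constants. The comparators in Theorem 5 have nilpotent closed loops, so they are strongly stable in the usual sense but do not meet the additional diagonalizability condition used in [3]. Finally, we do not treat unknown dynamics or bandit feedback.

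---

Appendix A discusses related work. Appendices B, C and D prove the results of Sections 2–3, 4 and 5, respectively.

## A Discussion of Related Work

### A.1 Curvature in NSC

| Reference | Costs | Benchmark | Regret, up to logarithms |
|---|---|---|---|
| [3] | strongly convex, stochastic noise | static | $1$ for constant $\alpha$ |
| [4] | fixed known quadratic | static | $1$ |
| [5] | strongly convex | static | $\alpha^{-1}$ |
| [5] | exp-concave | static | $T^{1/3}$ |
| [6] | convex | dynamic | $\sqrt{T(1+P_T)}$ |
| [7] | fixed known quadratic | dynamic | $1+T^{1/3}P_T^{2/3}$ |
| **This work** | exp-concave, any $\alpha\in[0,1]$ | dynamic | $\min\{\alpha^{-1/2},T^{1/3}\}+T^{1/3}P_T^{2/3}$, tight |

The exponent $1/3$ already appears in [5], as the optimal trade-off between memoryless regret and Euclidean movement in the framework of [10]. The static upper bound at $\alpha=0$ is therefore due to that work. Theorem 5 concerns the actual regret of every controller, needs no explicit movement penalty, and covers every $\alpha$. The $T^{1/3}P^{2/3}$ part of the lower bound is known for quadratic costs [7]; we include it because the same construction gives it.

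Foster and Simchowitz [4] also reduce control to delayed regression, using the Riccati solution for their fixed cost. The credit gradient of [1] requires no advance knowledge of the costs, which is what permits Theorem 4. Xu [11] aggregates general policies under convex costs by tracking their counterfactual trajectories.

### A.2 Tools from OCO

Exponential weights on quadratic surrogates appear in [12]. Analyzing delay through the drift of predictions follows [13]. Trees of aggregators are used in [14]. Rounding with a shared random shift goes back to [15], and randomized comparators are used for curved dynamic regret in [16]. The ingredients we add are the covariance cancellation in Theorem 1, its dependence on the spread, and the telescoping construction in Theorem 5.

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 1

Write $F_t=f_t(a_{t-m}^t)-f_t(b_{t-m}^t)$ and $r=r_t(b)$. The directional derivative of $f_t$ at the played window, towards the window of $b$, is at least $-r$. Assumptions 3 and 2 therefore give, respectively,

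$$F_t\le r-\frac\alpha2\|a_t-b_t\|^2,\qquad e^{\beta F_t}\le1+\beta r.$$

Summing the first inequality and collecting the coefficients of each $a_s-b_s$ proves (1). Since $\ln(1+x)\le x-x^2/4$ on $(-1,1]$, the second gives $F_t\le r-\beta r^2/4$. Averaging the two bounds on $F_t$ and summing proves (2). ∎

### B.2 Proof of Theorem 1

Let $\mathbb E_t$ denote the average over $i\sim p_t$. Put $e_t(i)=a_t-b_t^i$ and $r_t(i)=r_t(b^i)$, and define

$$U_t=\mathbb E_tr_t^2,\qquad V_t=\mathbb E_t\|e_t\|^2,\qquad Z_t=\mathbb E_tz_t^2.$$

Let $U,V,Z$ be their sums over $t\le T$.

By (3), $\mu\le\beta/64$. Since $|r_t|\le1$ and $\|e_t\|\le1$, we have $|z_t|\le\frac98|r_t|+\mu\|e_t\|\le2$. Squaring gives $Z\le4U+\mu V$, and hence

$$\frac\beta{32}Z\le\frac\beta8U+\frac\mu2V.\tag{5}$$

**Step 1: Drift of the weights.** Fix $s\le q<s+m$, and let $X=e^{\eta z_q}$. Then

$$\mathbb E_{q+1}e_s-\mathbb E_qe_s=\frac{\mathbb E_q[(X-\mathbb E_qX)e_s]}{\mathbb E_qX}.$$

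Since $|\eta z_q|\le1/32$, we have $\mathbb E_qX\ge e^{-1/32}$ and

$$\operatorname{Var}_qX\le\mathbb E_q(X-1)^2\le e^{1/16}\eta^2Z_q.$$

Moreover, $p_q(i)\le e^{4\eta m}p_s(i)\le e^{1/16}p_s(i)$, so $\mathbb E_q\|e_s\|^2\le e^{1/16}V_s$. Cauchy–Schwarz now gives

$$\|\mathbb E_{q+1}e_s-\mathbb E_qe_s\|\le\sqrt2\,\eta\sqrt{Z_qV_s}.\tag{6}$$

**Step 2: Regrouping by decision.** By the choice of $a_s$, we have $\mathbb E_se_s=0$. Thus $\mathbb E_{s+j}e_s$ is a sum of $j$ differences of the form (6). Omitting terms indexed beyond $T$,

$$\begin{aligned}\sum_t\mathbb E_tr_t&=\sum_s\sum_{j=1}^m\langle g_{s+j,j},\mathbb E_{s+j}e_s\rangle\\&\le\sqrt2\,\eta m\sum_{k=0}^{m-1}\sum_s\sqrt{Z_{s+k}V_s}\ \le\ \sqrt2\,\eta m^2\sqrt{ZV}.\end{aligned}\tag{7}$$

**Step 3: Cancellation.** Apply $e^x\le1+x+x^2$ for $|x|\le1$, followed by (5), (7) and $\eta\le\beta/64$:

$$\begin{aligned}\frac1\eta\sum_t\ln\mathbb E_te^{\eta z_t}&\le\sum_t\mathbb E_tr_t-\frac\beta8U-\mu V+\eta Z\\&\le\sqrt2\,\eta m^2\sqrt{ZV}-\frac\beta{64}Z-\frac\mu2V\ \le\ 0.\end{aligned}$$

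The last step is the AM–GM inequality, since $2\sqrt{\beta\mu/128}=\sqrt2\,\eta\bar m^2$.

The left-hand side equals $\eta^{-1}\ln\sum_i\pi_i\exp(\eta\sum_tz_t(i))$. Hence $\sum_tz_t(i)\le\eta^{-1}\ln(1/\pi_i)$ for every $i$.

**Step 4: Tuning.** The action $a_t$ is a convex combination of the experts' actions, so $\|e_t(i)\|\le\delta$. Therefore

$$\sum_t\rho_t(b^i)\le\frac{\ln(1/\pi_i)}\eta+\max\{\mu-\alpha/4,0\}\,\delta^2T.$$

If $\eta\le\sqrt{\alpha\beta}/(16\bar m^2)$, then $\mu\le\alpha/4$. Otherwise (3) gives $\eta^3\le\beta H/(64\bar m^4\delta^2T)$, that is, $\mu\delta^2T\le H/\eta$. In both cases, averaging over $\nu$ gives at most $2H/\eta$. By (3), this is at most $\Psi(H,\delta)$. The claim for $N$ experts follows from (2). ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 2

Let $\Gamma=\min\{d/\sqrt\alpha,(d^2T)^{1/3}\}$. Since regret is at most $T$, we may assume $d\le T$ and $P_T\le T$. Then $d\le\Gamma$.

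Put $P_0=\sqrt{d^3/T}$. First suppose that we know a number $P\in[P_0,T]$ with $P_T\le P$, and write $E=(P^2T)^{1/3}$.

**Step 1: The tree.** Let $\delta_k=2^{-k}$. Let $k_0$ and $k_1$ be the smallest integers such that

$$\delta_{k_0}\le\min\{1,P/d\},\qquad\delta_{k_1}\le(P/T)^{1/3}.$$

Since $P_0\le P\le T$, we have $0\le k_0\le k_1$ and $\delta_{k_1}\ge1/(2T)$.

A *level-$k$ path* is a sequence of $T$ points in $\delta_k\mathbb Z^d\cap[-1,1]^d$. The root has one child for each level-$k_0$ path. For $k_0<k\le k_1$, a node labeled by a level-$(k-1)$ path has one child for each level-$k$ path within $2\delta_k$ of its label, in every coordinate and round.

A leaf labeled $\vartheta$ outputs $\Phi_t\vartheta_t$. Every internal node runs Algorithm 1 on the outputs of its children, taking subgradients at the window of its own outputs. The learner plays the output of the root.

All leaf labels below a level-$(k-1)$ node are within $\sum_{j\ge k}2\delta_j=4\delta_k$ of its label. The outputs of these leaves therefore differ by at most $4\delta_k$. Every node outputs a convex combination of its leaves' outputs, so the children of this node have spread $4\delta_k$. We use the spread parameters $\sigma_{k_0}=1$ at the root and $\sigma_k=4\delta_k$ for $k>k_0$.

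**Step 2: The priors.** A level-$k$ path of $\ell_1$ path length $S\delta_k$ is determined by its initial point and $S$ unit moves. Each move is specified by a round, a coordinate and a sign. There are thus at most $(3/\delta_k)^d(2dT)^S$ such paths.

Give each of them weight $\frac12(3/\delta_k)^{-d}(4dT)^{-S}$. The weights of all level-$k$ paths sum to at most one. Each node normalizes these weights over its children, which can only increase them. A node with level-$k$ children uses $H_k=2\ell P/\delta_k$.

**Step 3: A random branch.** Fix the realized losses, features and comparator. The outputs and subgradients of all nodes are then fixed. For the analysis only, draw independent $\xi_k$ uniformly from $[0,1)$, and round coordinatewise:

$$\theta_t^k=\delta_k\lfloor\theta_t/\delta_k+\xi_k\rfloor.$$

This defines a level-$k$ path with $\mathbb E\theta_t^k=\theta_t$ and $\|\theta_t^k-\theta_t\|_\infty<\delta_k$. The rounding is monotone and unbiased in each coordinate, so the expected path length of $\theta^k$ equals $P_T$.

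The coordinates of $\theta_t^k-\theta_t^{k-1}$ are multiples of $\delta_k$ with magnitude less than $3\delta_k$, hence at most $2\delta_k$. Thus $\theta^{k_0},\dots,\theta^{k_1}$ label a branch of the tree. Let $a^k$ be the output sequence of its level-$k$ node, and let $a^{k_0-1}=a$ be that of the root.

Conditionally on the coarser levels, the expected negative log-prior of $\theta^k$ is at most

$$\ln2+d\ln(3/\delta_k)+\frac P{\delta_k}\ln(4dT)\le\ell\Big(d+\frac P{\delta_k}\Big)\le H_k.$$

For $k<k_1$, Theorem 1 and (2) therefore give

$$\mathbb E[J(a^{k-1})-J(a^k)]\le\Psi(H_k,\sigma_k).\tag{8}$$

**Step 4: The last level.** Condition on all levels before $k_1$, and let $r_t,\rho_t$ refer to the last internal node of the branch. Put $b_t=\Phi_t\theta_t$ and $\tilde b_t=\Phi_t\theta_t^{k_1}$.

Both $\tilde b_t-b_t$ and $r_t(\tilde b)-r_t(b)$ have mean zero and magnitude at most $\delta_{k_1}$. Expanding the two squares in $\rho_t$ gives $\rho_t(b)\le\mathbb E\rho_t(\tilde b)+\delta_{k_1}^2$. By (2) and Theorem 1,

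$$J(a^{k_1-1})-J(b)\le\Psi(H_{k_1},\sigma_{k_1})+\delta_{k_1}^2T.$$

Taking expectations, adding (8), and using $\delta_{k_1}^2T\le E$ yields

$$\mathcal R_T\le E+\sum_{k=k_0}^{k_1}\Psi(H_k,\sigma_k).$$

**Step 5: Summation.** For $k>k_0$, both $H_k$ and $(H_k^2\sigma_k^2T)^{1/3}$ are at most $4\ell E$. Each of these $\mathcal O(\ell)$ levels therefore contributes $\mathcal O(\bar m^2\ell E/\beta)$.

At the root, $H_{k_0}\le4\ell\max\{d,P\}$. If $P\le d$, the root contributes $\mathcal O(\bar m^2\ell\Gamma/\beta)$. If $P>d$, it contributes $\mathcal O(\bar m^2\ell E/\beta)$, because $P\le E$. Hence

$$\mathcal R_T=\mathcal O\big(\bar m^2\ell^2(\Gamma+E)/\beta\big).$$

**Step 6: Unknown path length.** Run one tree for each distinct value $P=\min\{2^jP_0,T\}$, $j\ge0$. There are fewer than $e^\ell$ such values. Combine the trees by Algorithm 1, with a uniform prior, $H=\ell$ and $\delta=1$. This adds $\Psi(\ell,1)=\mathcal O(\bar m^2\ell\Gamma/\beta)$ to the regret. The smallest value with $P\ge P_T$ has $E\le d+2T^{1/3}P_T^{2/3}$, which completes the proof. ∎

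### C.2 Proof of Theorem 3

Fix a constant comparator $\theta$. Then $r_t=y_t+\Delta_t$, where

$$y_t=\langle\nabla_t,\hat\theta_t-\theta\rangle,\qquad\Delta_t=\sum_{j=1}^m\langle g_{t,j},\Phi_{t-j}(\hat\theta_{t-j}-\hat\theta_t)\rangle.$$

Since $|\Delta_t|\le1$ and $r_t^2\ge y_t^2/2-\Delta_t^2$, definition (4) gives

$$\rho_t\le y_t-\tfrac12\|\hat\theta_t-\theta\|^2_{\Lambda_t-\Lambda_{t-1}}+2|\Delta_t|.$$

Let $X_t=\|\nabla_t\|^2_{\Lambda_t^{-1}}$ and $Y_t=\|\Phi_t\Lambda_t^{-1/2}\|^2$, with sums $X$ and $Y$. Nonexpansiveness of the projection yields

$$2y_t\le\|\hat\theta_t-\theta\|^2_{\Lambda_t}-\|\hat\theta_{t+1}-\theta\|^2_{\Lambda_t}+X_t,\qquad\|\hat\theta_{t+1}-\hat\theta_t\|_{\Lambda_t}^2\le X_t.$$

For $q\ge s$ we have $\Lambda_q\succeq\Lambda_s$, so $\|\Phi_s(\hat\theta_{q+1}-\hat\theta_q)\|\le\sqrt{Y_sX_q}$. Regrouping as in (7) gives $\sum_t|\Delta_t|\le m^2\sqrt{XY}$. Telescoping and applying (2), we obtain

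$$\mathcal R_T\le2\lambda d+\tfrac12X+2m^2\sqrt{XY}.\tag{9}$$

Each increment of $\Lambda_t$ is at most $I$. Concavity of $\ln\det$ then gives

$$\frac\beta8X+\frac\alpha2Y\le\sum_t\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})\big)\le\ln\frac{\det\Lambda_T}{\det\Lambda_0}\le d\ell.$$

Also $Y\le T/\lambda$. Thus $X\le8d\ell/\beta$ and

$$\sqrt{XY}\le\min\left\{\frac{4d\ell}{\sqrt{\alpha\beta}},\sqrt{\frac{8d\ell T}{\beta\lambda}}\right\}.$$

In (9), use the first term with $\lambda=1$, or the second with $\lambda=1+(T/(\beta d))^{1/3}$. These give the two claimed bounds. ∎

### C.3 Proof of Theorem 4

We use the following result [7, Theorem 5]. Suppose that in each of $n$ rounds a learner sees $\Phi_t$, chooses $\hat\theta_t$ in a bounded convex set, and then incurs $\|\Phi_t\hat\theta_t-y_t\|^2$. If features and labels are bounded, a polynomial-time algorithm has regret $\widetilde{\mathcal O}(1+n^{1/3}P^{2/3})$ against every sequence in that set with $\ell_1$ path length $P$. The hidden factor is polynomial in the dimensions, the bounds and $\log n$. The algorithm does not need $P$.

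Play $a_s=\Phi_s\hat\theta_s$ with $\hat\theta_s\in[-1,1]^d$, and define $y_s=a_s-h_s/\alpha$. Then $\|y_s\|\le1+\bar m/\alpha$. Completing the square in (1) gives

$$\mathcal R_T\le\frac\alpha2\sum_s\Big(\|\Phi_s\hat\theta_s-y_s\|^2-\|\Phi_s\theta_s-y_s\|^2\Big).$$

As in [17], run one copy of the regression algorithm on each residue class modulo $m+1$. The label $y_s$ is available before that copy next acts, in round $s+m+1$. Each subsequence of the comparator has path length at most $P_T$. Summing the $m+1$ guarantees proves the theorem. ∎

## D Proofs of Section 5

### D.1 Proof of Corollary 1

**Parametrization.** Play $u_t=-K_tx_t+2Da_t$, with $a_t\in\mathcal A$. Let $d=Ld_xd_u$, identify $\theta$ with the matrices $M^{[i]}=R\theta^{[i]}/i^2$, and set

$$\Phi_t\theta=\frac1{2D}\sum_{i=1}^LM^{[i]}w_{t-i}.$$

The learner knows $\Phi_t$ before acting, and $\|\Phi_t\theta\|\le\frac12\|\theta\|_\infty$ by the choice of $D$. Every comparator lies in $[-1,1]^d$. Its $\ell_1$ path length is at most $L^2\sqrt d\,P_T/R$.

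**Truncation.** Unrolling the dynamics gives

$$x_t=x_t^0+2D\sum_{j\ge1}E_{t,j}a_{t-j},\qquad\|E_{t,j}\|\le\kappa^2\gamma^{j-1},\qquad\|x_t^0\|\le\frac{\kappa W}{1-\gamma}.$$

Here $x_t^0$ and $E_{t,j}$ are known functions of the past dynamics and disturbances. Let $\hat x_t$ retain the terms with $j\le m=\lceil\ln T/(1-\gamma)\rceil$, and put $\hat u_t=-K_t\hat x_t+2Da_t$.

For every action sequence, both the true and truncated pairs lie in $\mathcal Z$. Their costs differ by $\mathcal O(\gamma^m)=\mathcal O(1/T)$ per round. It therefore suffices to bound regret for

$$f_t(a_{t-m}^t)=\frac{c_t(\hat x_t,\hat u_t)}{C_0},\qquad C_0=2DG\Big(1+\frac{(1+\kappa)\kappa^2}{1-\gamma}\Big).$$

**Assumptions.** The chain rule gives Assumption 1. Affine substitution preserves exp-concavity, so Assumption 2 holds with parameter $\min\{1,\beta C_0\}$.

Since $2Da_t=\hat u_t+K_t\hat x_t$, the differences between any two windows satisfy

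$$4D^2\|\Delta a_t\|^2\le(1+\kappa^2)\big(\|\Delta\hat x_t\|^2+\|\Delta\hat u_t\|^2\big).$$

Thus Assumption 3 holds with parameter $\min\{1,4D^2\alpha/((1+\kappa^2)C_0)\}$. As $m,d=\mathcal O(\log T)$, Theorems 2–4 give the stated bounds.

**Linear policies.** On its own trajectory, the policy $u=-K'x$ satisfies

$$u_t=-Kx_t+\sum_{i\ge1}(K-K')(A-BK')^{i-1}w_{t-i}.$$

The $i$-th coefficient has norm at most $2\kappa^2\gamma^{i-1}\le R/i^2$. Truncating at $L=m$ gives an admissible constant comparator and changes the total cost by $\mathcal O(1)$. ∎

### D.2 Proof of Theorem 5

Every cost below has the form $\phi^2$, where $\phi$ is nonnegative, convex and Lipschitz. If $\phi\le F$ on $\mathcal Z$, then $\phi^2$ is $1/(2F^2)$-exp-concave there. Indeed, $s\mapsto e^{-s^2/(2F^2)}$ is concave and nonincreasing on $[0,F]$. In both constructions we take $K=0$, $\kappa=4$, $\gamma=1/2$ and $R=1$, and $F$ is an absolute constant.

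**Part 1.** Use the system

$$x_{t+1}=(0,\ u_t,\ x_t^{(2)})+w_t,\qquad w_t=(1,0,0).$$

For $t\ge3$, its state is $x_t=(1,u_{t-1},u_{t-2})$.

*The costs.* Fix positive integers $S,\tau$ with

$$4S\tau^3\le T,\qquad\alpha\tau^2\le1.\tag{10}$$

Let $n=\lfloor T/(4S\tau)\rfloor$, so that $n\ge T/(8S\tau)$. Form $S$ consecutive segments, each consisting of three idle rounds followed by $n$ blocks of $\tau$ rounds. These fit in the horizon because $3+n\tau\le4n\tau$. All remaining rounds are idle.

Every round carries the cost $\frac\alpha2(\|x\|^2+u^2)$. Each block also has an independent uniform sign $y$. In its $j$-th round we add the cost

$$\Big(x^{(1)}+y\big[\lambda_{j-1}x^{(3)}-\lambda_jx^{(2)}\big]\Big)^2,\qquad\lambda_j=1-j/\tau.\tag{11}$$

The resulting matrices satisfy $\frac\alpha2I\preceq Q_t\preceq4I$.

*The learner.* In a block occupying rounds $t_0+1,\dots,t_0+\tau$, the brackets in (11) telescope:

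$$\sum_{j=1}^\tau\big(\lambda_{j-1}u_{t_0+j-2}-\lambda_ju_{t_0+j-1}\big)=u_{t_0-1}.$$

By convexity of the square, the sum of (11) over the block is at least $\tau(1+yu_{t_0-1}/\tau)^2$. The sign $y$ is independent of $u_{t_0-1}$, so this has expectation at least $\tau$. Every controller therefore has expected total cost at least

$$J_0=Sn\tau+\frac\alpha2(T-1).$$

*The comparator.* Let $Y_k$ be the sum of the signs in segment $k$. In that segment, play $u_t=\theta_kw_{t-1}^{(1)}=\theta_kx_t^{(1)}$, where

$$\theta_k=-\vartheta\operatorname{sign}(Y_k),\qquad\vartheta=\frac1{10}\sqrt{S\tau^3/T}\le1,$$

with $\operatorname{sign}(0)=1$. Keep the last gain after the final segment. The path length is at most $2(S-1)\vartheta$.

The idle rounds ensure that $x^{(2)}=x^{(3)}=\theta_k$ throughout the blocks of segment $k$. Each such block contributes $\tau+2y\theta_k+\vartheta^2/\tau$ through (11). By (10), the comparator's total cost is at most

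$$J_0-2\vartheta\sum_k|Y_k|+\frac{Sn\vartheta^2}\tau+\frac{3\alpha}2T\vartheta^2\le J_0-2\vartheta\sum_k|Y_k|+\frac{5T\vartheta^2}{2\tau^2}.$$

Khintchine's inequality gives $\mathbb E|Y_k|\ge\sqrt{n/2}$. The expected regret is thus at least

$$\frac\vartheta2\sqrt{\frac{ST}\tau}-\frac{5T\vartheta^2}{2\tau^2}=\frac{S\tau}{40}.\tag{12}$$

Some fixed choice of signs attains at least this value, so the costs can be chosen obliviously.

*The parameters.* Taking $S=1$ and $\tau=\lfloor\min\{\alpha^{-1/2},(T/4)^{1/3}\}\rfloor$ gives regret $\Omega(\min\{\alpha^{-1/2},T^{1/3}\})$ against a fixed linear policy.

If $(P^2T)^{1/3}\ge4$, we may instead take $\tau=1$ and $S=\lfloor(P^2T)^{1/3}/4\rfloor$. The path length is then at most $S^{3/2}/(5\sqrt T)\le P$, and (12) is $\Omega(T^{1/3}P^{2/3})$. If $(P^2T)^{1/3}<4$, the first bound already dominates this term up to a constant. The larger of the two bounds proves Part 1.

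**Part 2.** In each round, draw independent uniform signs $\xi_1,\xi_2,\xi_3$, and set

$$w_t=(\xi_1,\xi_2,\xi_3,\xi_1\xi_2,\xi_1\xi_3),\qquad x_{t+1}=(0,0,0,x_t^{(1)},u_t)+w_t.$$

The disturbances are i.i.d. with mean zero and identity covariance.

For $t\ge3$, the first four state coordinates $\bar x_t$ lie in a set $\mathcal V$ of sixteen points, with two above each vertex of $[-1,1]^3$. Every point of $\mathcal V$ is therefore a vertex of its convex hull. For each $v\in\mathcal V$, fix an affine function $\chi_v$ that vanishes at $v$ and is at least one on the rest of $\mathcal V$.

Use the block structure of Part 1 with $S=1$, $\alpha=0$ and $\tau=\lfloor(T/4)^{1/3}\rfloor$. The block signs are independent of the disturbances, and idle rounds have zero cost. In the $j$-th round of a block, define

$$\psi_{t,v}(x,u)=1+y\Big[\lambda_{j-1}(v_4-v_1v_2)(x^{(5)}-v_1v_3)-\lambda_jv_1u\Big],$$

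$$c_t(x,u)=\Big(\max\Big\{0,\ \max_{v\in\mathcal V}\big(|\psi_{t,v}(x,u)|-5\chi_v(\bar x)\big)\Big\}\Big)^2.$$

Each $\psi_{t,v}$ is affine, so $c_t$ is the square of a nonnegative convex function.

Put $\tilde u_t=x_t^{(1)}u_t$. When $v=\bar x_t$, we have $v_4-v_1v_2=x_{t-1}^{(1)}$ and $x_t^{(5)}-v_1v_3=u_{t-1}$. Every controller therefore pays

$$c_t(x_t,u_t)\ge\big(1+y[\lambda_{j-1}\tilde u_{t-1}-\lambda_j\tilde u_t]\big)^2.\tag{13}$$

Over a block, the brackets telescope to $\tilde u_{t_0}$, which is independent of $y$. As in Part 1, the expected cost of each block is at least $\tau$.

For the policy $u_t=\theta x_t^{(1)}$ with $|\theta|\le1$, we have $|\psi_{t,v}|\le5$ for every $v$. Thus (13) holds with equality, and $\tilde u_t=\theta$ for $t\ge2$. This policy pays exactly $\tau+2y\theta+\theta^2/\tau$ per block, whatever the disturbances.

The calculation leading to (12) now gives expected regret at least $\tau/40$. The gain $\theta$ depends only on the block signs. Fixing these signs yields oblivious costs and a fixed linear policy against which the expected regret is $\Omega(T^{1/3})$. ∎
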